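# The Sparsification–Approximation Trade-off for Pseudometric Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a weighted Correlation Clustering (CC) instance must be observed before it can be clustered well? We answer this question for pseudometric weights. For every fixed $\varepsilon>0$, two rounds of $\tilde O(n)$ edge queries determine a $(1+\varepsilon)$-approximate clustering, with no additive error and no further assumption on the instance. The same queries suffice to compute, in $\tilde O(n)$ time, a cluster LP solution of value at most $(1+\varepsilon)\mathrm{OPT}$. This gives a sublinear-time $(2+\varepsilon)$-approximation, a ratio that previously required the whole input and $n^{\mathrm{poly}(1/\varepsilon)}$ time. The second round is essential. We prove that the space complexity of $\alpha$-approximation in one streaming pass is $n^{1+\Theta(1/\alpha^2)}$, up to polylogarithmic factors. With near-linear memory and unrestricted computation, the best ratio is therefore $\Theta(\sqrt{\log n/\log\log n})$ in one pass and $1+\varepsilon$ in two. For general weights, every finite ratio requires $\Omega(n^2)$ queries.

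## 1 Introduction

In Correlation Clustering [BBC04], each pair of $n$ objects has a sign and a nonnegative weight. The task is to partition the objects so as to minimize the weight of separated positive pairs and joined negative pairs.

When the weights satisfy the triangle inequality, constant-factor approximation is possible [CG24]. The ratio was improved to $10/3$ in [LFL25] and to $2+\varepsilon$ by Fan, Lee and Lee [FLL26]. All these algorithms read $\Theta(n^2)$ edges and solve large linear programs.

Shihab, Akter and Sharma [SAS26] asked how many edges are needed to keep such guarantees. They gave coresets whose error is an $\varepsilon$ fraction of the total weight. They also showed how to round from $\tilde O(n^{3/2})$ entries of an already computed LP solution, with ratio $10/3$ and an additive term. Both additive errors can be arbitrarily larger than the optimum. They left open the true sample complexity in the pseudometric case, and whether near-linear size is compatible with multiplicative error.

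We show that the answer depends on **adaptivity**. An algorithm that may look at the input twice loses only a factor $1+\varepsilon$ by observing $\tilde O(n)$ edges. An algorithm that looks once loses an unbounded factor, whichever $\tilde O(n)$ bits it keeps.

### 1.1 Contributions

1. **Lossless sparsification (Theorem 3.2).** Two rounds of $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ queries give a sparse instance that preserves cost differences up to $O(\varepsilon)\mathrm{OPT}$ on an explicit family of clusterings. The family contains a near-optimal clustering. The dependence on $n$ is optimal up to logarithms.

2. **The cluster LP in sublinear time (Theorem 4.1).** From these queries we compute a feasible solution of value at most $(1+\varepsilon)\mathrm{OPT}$ in $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$ time, and hence a $(2+\varepsilon)$-approximation. This covers complete bipartite and multipartite CC, whose weights are pseudometrics.

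3. **A tight one-pass trade-off (Theorem 5.1).** Space $\tilde O(n^{1+O(1/\alpha^2)})$ suffices for ratio $\alpha$, and $(n/\alpha)^{1+\Omega(1/\alpha^2)}$ is necessary, up to a constant factor.

4. **A quadratic lower bound for general weights (Proposition 6.1).** A simple example shows that no finite ratio is possible with $o(n^2)$ queries. This answers another question in [SAS26].

We do not improve the polynomial-time approximation ratio. Extracting an integral $(1+\varepsilon)$-approximation from the sparsifier takes exponential time, and the problem is APX-hard [CGW05]. Our one-pass algorithm also uses exponential post-processing.

### 1.2 Related Work

The cluster LP is due to Cao et al. [CCL+24]. For unit weights it can be solved in sublinear time [CCL+25], and its rounding ratio has been improved to $1.3865$ [GS26] and then to $4/3$ [AK27]. Sublinear-time CC goes back to [AW22]. For unit weights, a single pass already gives ratio $1+\varepsilon$ through cut sparsifiers [ACG+15, BCMT23]; see [AKP25] for polynomial-time recovery. Theorem 5.1 shows that this fails for pseudometric weights.

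The closest work is [FLL26], which extends the preclustering of [CLLN23] to pseudometrics. We borrow three ideas from it: a Ptolemy-type inequality, the expansion and density of near-optimal clusters, and the fact that optimal clusterings keep nearly perfect sets intact. We prove the versions we need. That work finds its atoms by first solving an LP on the full input, whereas we find both atoms and candidate clusters from local samples.

We also use exhaustive sampling for dense problems [GGR98], a sample-then-correct step as in [KS09], and streaming spanners with their girth lower bound [FKM+08].

## 2 Preliminaries

An instance is a complete signed graph $G$ on $V$, with $|V|=n$ and symmetric weights $w\ge0$, where $w_{vv}=0$. Except in Section 6, $w$ is a *pseudometric*: $w_{uv}\le w_{uz}+w_{zv}$ for all $u,v,z$.

Let $w^+$ and $w^-$ be the restrictions of $w$ to positive and negative pairs, and let $A=w^+-w^-$. For a matrix $M$, write $M(S,T)=\sum_{u\in S,v\in T}M_{uv}$. Define
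$$d_v=w^+(v,V),\qquad \mathrm{vol}(S)=\sum_{v\in S}d_v,\qquad g(S)=\tfrac12A(S,S).$$
The cost of a clustering $\mathcal C$ is
$$\mathrm{obj}(\mathcal C)=\tfrac12\mathrm{vol}(V)-\sum_{K\in\mathcal C}g(K),$$
and $\mathrm{OPT}$ is its minimum. The *cluster LP* minimizes $\mathrm{obj}(z)=\frac12\mathrm{vol}(V)-\sum_Sz_Sg(S)$ over $z\ge0$ with $\sum_{S\ni v}z_S=1$ for every $v$.

**Definition 2.1 (Access model).** There are three kinds of queries.

- A *degree query* returns $d_v$.
- A *neighbor sample* at $v$ returns $u$, together with $w_{vu}$, with probability $w^+_{vu}/d_v$.
- A *pair query* returns the sign and weight of a given pair.

The queries in a *round* may depend only on answers from earlier rounds.

Something beyond pair queries is needed even for unit weights, since finding a lone positive pair takes $\Omega(n^2)$ of them.

In the streaming model each pair arrives once, in arbitrary order, with an integer weight of at most $n^{O(1)}$. One pass simulates one round by weighted reservoir sampling. Arithmetic has unit cost, $\tilde O$ hides factors polylogarithmic in $n$, and "with high probability" means with probability at least $1-1/n$.

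## 3 Lossless Sparsification

No sparse subgraph preserves the cost of *every* clustering multiplicatively. If all pairs are negative, each edge is the only disagreement of some clustering. A sparsifier must therefore also specify which clusterings to consider.

**Definition 3.1 (Sparsifier).** An *$\varepsilon$-sparsifier* consists of a reweighted subgraph $H$ of $G$, disjoint vertex sets called *atoms*, and vertex sets called *containers*. A clustering is *admissible* if each atom lies inside a cluster, distinct atoms lie in distinct clusters, and each nonsingleton cluster lies inside a container. We require:

1. Some admissible clustering costs at most $(1+\varepsilon)\mathrm{OPT}$.
2. There is a number $c$ such that every admissible $\mathcal C$ satisfies
$$|\mathrm{obj}_G(\mathcal C)-\mathrm{obj}_H(\mathcal C)-c|\le\varepsilon\,\mathrm{OPT}.$$

Its *size* is the number of edges of $H$ plus the total size of the atoms and containers.

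An admissible clustering that minimizes $\mathrm{obj}_H$ is a $(1+3\varepsilon)$-approximation for $G$.

**Theorem 3.2 (Lossless sparsification).** Let $\varepsilon\in(0,1)$. With high probability, two rounds of $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ queries yield an $\varepsilon$-sparsifier of size $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$. The running time is $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$.

*Proof sketch.* For each size $s$ we choose $\tilde O(n/s)$ random landmarks. Starting from the neighbors of a landmark, we repeatedly add vertices that send a noticeable fraction of their positive weight into the current set. A constant number of steps captures the whole near-optimal cluster of a well-placed landmark. After filtering by distance to the landmark, these sets are the containers.

Inside a container, $w_{uv}$ is at most a constant times $d_ud_v$ divided by the volume. Hence a few pair queries per vertex estimate costs up to a small fraction of the volume. We identify the cores of nearly perfect clusters and freeze them as atoms. The remaining vertices have volume $\mathrm{poly}(1/\varepsilon)\cdot\mathrm{OPT}$, so the error becomes relative. The full proof is in Appendix B. ∎

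## 4 The Cluster LP in Sublinear Time

**Theorem 4.1 (Sublinear-time LP solver).** With the round, query and time bounds of Theorem 3.2, one can compute a feasible cluster LP solution $z$ that satisfies $\mathrm{obj}(z)\le(1+\varepsilon)\mathrm{OPT}$ with high probability. Within the same time, $z$ can be rounded to a clustering of expected cost at most $2\,\mathrm{obj}(z)$.

*Proof sketch.* We put a price on each vertex outside the atoms. In each iteration, every container and every atom chooses a set of nearly maximum gain minus price. This is a dense quadratic problem, so it can be solved by sampling. Prices then follow online gradient ascent. After polylogarithmically many iterations, the regret bound pays for removing all excess coverage. The full proof is in Appendix C. ∎

## 5 The One-Pass Trade-off

The second round measures negative pairs whose relevance is revealed only by the positive edges. We now determine the cost of doing without it.

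**Theorem 5.1 (One pass).**

(a) For every integer $1\le h\le\log_2n$, a one-pass algorithm with $\tilde O(n^{1+1/h})$ bits outputs a $12\sqrt h$-approximate clustering with high probability.

(b) For $1\le\alpha\le n/20$, every one-pass algorithm that outputs an $\alpha$-approximate clustering with probability at least $2/3$ uses $\Omega\big((n/(10\alpha))^{1+1/(25\alpha^2)}\big)$ bits.

Consequently, for every sufficiently large constant $C$, the best one-pass ratio with $n\log^Cn$ bits is $\Theta(\sqrt{\log n/\log\log n})$.

*Proof sketch.* A spanner estimates all weights within a factor $L=O(h)$. We divide the estimated negative weights by $\sqrt L$ and minimize. Comparing the minimizer with an optimal clustering gives only ratio $O(L)$. Comparing it also with their common refinement gives $O(\sqrt L)$. The lower bound hides one edge of a high-girth graph between two groups of about $\sqrt L$ coincident points. The full proof is in Appendix D. ∎

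## 6 Lower Bound for General Weighted CC

**Proposition 6.1.** In the model of Definition 2.1, achieving any finite ratio $\alpha$ with probability $2/3$ requires $\Omega(n^2)$ queries for general weights, and $\Omega(n)$ queries for unit weights. This holds for any number of rounds.

*Proof.* Take a star of positive unit edges. Make all leaf pairs negative with weight $0$, except possibly one pair with weight $2\alpha$. Without that pair, $\{V\}$ is the only clustering of cost $0$. With it, $\{V\}$ costs $2\alpha$ while $\mathrm{OPT}=1$. Degree queries and neighbor samples do not distinguish the two cases. So the algorithm computes the OR of $\binom{n-1}2$ bits by pair queries, which takes $\Omega(n^2)$ queries.

For unit weights, make one uniformly random pair positive and all others negative. Then $\mathrm{OPT}=0$, so the algorithm must output that pair. With $o(n)$ queries it touches one of the endpoints with probability $o(1)$, and otherwise it guesses correctly with probability $o(1)$. ∎

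## 7 Conclusion

For pseudometric weights, $\tilde\Theta(n)$ queries are necessary and sufficient for a $(1+\varepsilon)$-approximation. Any rounding guarantee for the cluster LP can be obtained from that many queries. With near-linear memory, two passes are necessary and sufficient, and the one-pass trade-off is determined up to the constant in its exponent.

Our polynomial in $1/\varepsilon$ has very large degree, and we make no claim of practical efficiency. It would be useful to find the right dependence on $\varepsilon$, and to achieve Theorem 5.1(a) in polynomial time.

## Appendix A: Deferred Preliminaries

### A.1 Parameters and Concentration

A vertex with $d_v=0$ can be isolated at no cost. In Appendices A–C we remove such vertices and assume $d_v>0$. Set
$$\tau=\frac\varepsilon{32},\quad \beta=\frac1{400},\quad \theta=\frac\tau{16000},\quad \Lambda_0=\frac{48}\tau\Big(1+\frac1\theta\Big)^{116},\quad \Lambda=\frac{720\Lambda_0}\tau,$$
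$$\gamma=\frac{\beta^2}{400\Lambda},\quad \delta=\frac{\tau\gamma}\Lambda,\quad q=\Big\lceil\frac{4\Lambda}\delta\Big\rceil,\quad r=q^2.$$
These numbers and their inverses are at most $\mathrm{poly}(1/\varepsilon)$. For a large absolute constant $C$, also set
$$\lambda=\Big\lceil C\ln\frac n\varepsilon\Big\rceil,\quad \mu=2\lambda\Lambda(1+\log_2n),\quad \eta=\frac{\tau\gamma}\mu,\quad R=\lceil\eta^{-2}\rceil,\quad k=\Big\lceil\frac{\lambda r\mu\Lambda^2}{\eta^2}\Big\rceil.$$
A union bound covers $\mathrm{poly}(n/\varepsilon)$ events of probability $e^{-\Omega(\lambda)}$ each. We condition on the success of earlier stages when analyzing later ones.

We use Bernstein's inequality in the following form [Tro12], which includes the scalar case $m=1$. If $Y_i$ are independent centered symmetric $m\times m$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$, then
$$\Pr\Big[\Big\|\sum_iY_i\Big\|>t\Big]\le2m\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

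### A.2 Metric Inequalities

The following inequalities also appear in [FLL26]. For all sets $S,T$ and nonempty $I$,
$$|I|\,w(S,T)\le|T|\,w(S,I)+|S|\,w(T,I),\tag{1}$$
$$|T|\,w(I,I)\le2|I|\,w(T,I),\tag{2}$$
$$w(S,T)\,w(I,I)\le4\,w(S,I)\,w(T,I).\tag{3}$$
Inequalities (1) and (2) are sums of triangle inequalities with middle point in $I$ and in $T$, respectively. For (3), multiply (1) by $w(I,I)/|I|$ and apply (2) to both terms.

### A.3 The Reference Clustering

For the analysis, fix a clustering $\mathcal C^*$ that minimizes
$$\Phi(\mathcal C)=\mathrm{obj}(\mathcal C)+\tau\sum_{K\in\mathcal C,\ |K|\ge2}w^+(K,V\setminus K).$$
Comparison with an optimal clustering gives $\mathrm{obj}(\mathcal C^*)\le(1+2\tau)\mathrm{OPT}$.

**Lemma A.1.** Let $K\in\mathcal C^*$ have size $m\ge2$. For $v\in K$ put $e_v=w^+(v,K)$, and put $e(S)=\sum_{v\in S}e_v$. For every partition $K=S\sqcup T$ and every $v\in K$:

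(a) $w(S,T)\le3w^+(S,T)$. In particular, $w(v,K)\le3e_v$.

(b) $e_v\ge\tau d_v/2$.

(c) $w^+(S,T)\ge\min\{e(S),e(T)\}/7$.

(d) $w(v,T)\le36\,e_v\,e(T)/e(K)$.

(e) $e_v\ge e(K)/(6m)$.

(f) At least $m/2$ vertices $a\in K$, called *central*, satisfy $d_u\ge\tau d_a/24$ and $w_{au}\le15e_u/m$ for all $u\in K$.

*Proof.* (a) Splitting $K$ changes $\Phi$ by at most $(1+2\tau)w^+(S,T)-w^-(S,T)$, and this change is nonnegative.

(b) Isolating $v$ changes $\Phi$ by at most $e_v+\tau(2e_v-d_v)$, and this change is nonnegative.

(c) Assume $|S|\le|T|$. By (2) and (a), $w(S,S)\le2w(S,T)\le6w^+(S,T)$. Hence $e(S)\le7w^+(S,T)$.

(d) Apply (3) with $I=K$, then use (a) and $w(K,K)\ge e(K)$.

(e) Let $\omega=w(K,K)/m\ge e(K)/m$. By (2), $w(v,K)\ge\omega/2$. Thus $e_v\ge\omega/6$.

(f) At least half the vertices $a$ have $w(a,K)\le2\omega$, and $2\omega\le12e_u$ for every $u\in K$. For such $a$, (b) gives $d_a\le2e_a/\tau\le24d_u/\tau$. By (1), $m\,w_{au}\le w(a,K)+w(u,K)\le15e_u$. ∎

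## Appendix B: Full Proofs for Lossless Sparsification

### B.1 Containers

For each vertex $a$ and each power of two $s\le n$, make $(a,s)$ a *landmark* independently with probability $\min\{1,\lambda/s\}$. The **first round** asks for:

- all degrees;
- $117$ independent batches of $k$ neighbor samples at every vertex;
- $ks$ further neighbor samples at $a$, for each landmark $(a,s)$.

With high probability there are $O(\lambda n/s)$ landmarks of scale $s$. So this round has $O(k\lambda n\log n)$ queries.

Fix a landmark $(a,s)$. Call $v$ *eligible* if $d_v\ge\tau d_a/24$. Let
$$P_0=\{v\text{ eligible}:\ w^+_{av}\ge\tau d_v/(48s)\}.$$
Each member of $P_0$ is returned by a sample at $a$ with probability at least $\tau^2/(1152s)$. Thus the landmark's samples identify $P_0$ with high probability.

For $i=1,\dots,116$, form $P_i$ from $P_{i-1}$ by adding every eligible $v$ for which at least a $2\theta$ fraction of its batch $i$ lies in $P_{i-1}$. The landmark's *pool* is $P=P_{116}$, and its *container* is
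$$B=\{v\in P:\ w_{av}\le15d_v/s\}.$$
Empty pools are discarded. Pools are known after the first round, and the pairs $av$ with $v\in P$ are queried in the second. Containers are indexed by their landmarks, so they may coincide as sets.

**Lemma B.1 (Containers).** With high probability:

(a) Every vertex lies in at most $\mu$ pools.

(b) If $u,v$ lie in a container with pool $P$, then $w_{uv}\le\Lambda d_ud_v/\mathrm{vol}(P)$.

(c) Every nonsingleton $K\in\mathcal C^*$ lies in a container $B_K$ whose landmark vertex belongs to $K$, and $\mathrm{vol}(B_K)\le\Lambda\,\mathrm{vol}(K)$.

(d) The pools are computed in $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ time.

*Proof.* Batch $i$ is independent of $P_{i-1}$. By Hoeffding's inequality, all observed fractions are within $\theta$ of their means. So an eligible $v\notin P_{i-1}$ is added if $w^+(v,P_{i-1})\ge3\theta d_v$, and only if $w^+(v,P_{i-1})\ge\theta d_v$.

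(a) Let $Q_{vu}=w^+_{vu}/d_v$. Coordinatewise,
$$\mathbf 1_{P_0}\le\frac{48s}\tau Q\mathbf 1_{\{a\}},\qquad \mathbf 1_{P_i}\le(I+Q/\theta)\mathbf 1_{P_{i-1}}.$$
Hence $\mathbf 1_P(v)\le M_s(v,a)$, where $M_s=(48s/\tau)(I+Q/\theta)^{116}Q$. This nonnegative matrix is deterministic and has row sums $\Lambda_0s$. For each $v$ and $s$, at most $\Lambda_0s$ vertices $a$ therefore have $M_s(v,a)\ge1$. The expected number of landmarks among these pairs, over all scales, is at most $\mu/2$. A Chernoff bound gives (a).

(b) Since $d^{\mathsf T}Q=d^{\mathsf T}$, the same domination gives
$$\mathrm{vol}(P)\le\Lambda_0s\,d_a.\tag{4}$$
For $u,v\in B$, the triangle inequality and eligibility give
$$w_{uv}\le\frac{15(d_u+d_v)}s\le\frac{720\,d_ud_v}{\tau s\,d_a}\le\frac{\Lambda d_ud_v}{\mathrm{vol}(P)}.$$

(c) Let $m=|K|$, and choose the scale with $s\le m<2s$. Except with probability $e^{-\lambda/2}$, some central $a\in K$ is a landmark at scale $s$. All of $K$ is eligible for this landmark and passes its distance filter. Also $s\,d_a\le24\,\mathrm{vol}(K)/\tau$, so (4) gives the volume bound. It remains to prove $K\subseteq P$.

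By Lemma A.1(b),
$$w^+(a,K\setminus P_0)\le\frac{\tau\,\mathrm{vol}(K)}{48s}\le\frac{e(K)}{12m}.$$
Lemma A.1(e) then gives $w^+(a,K\cap P_0)\ge e(K)/(12m)$. By Lemma A.1(f), $e(K\cap P_0)\ge e(K)/180$.

Consider step $i$. Put $S=K\cap P_{i-1}$, $T=K\setminus S$ and $x=\min\{e(S),e(T)\}$, and suppose $x\ge e(K)/180$. The vertices of $T$ that are not added send at most
$$3\theta\,\mathrm{vol}(K)\le6\theta\,e(K)/\tau\le x/14$$
positive weight to $S$. By Lemma A.1(c), the added vertices of $T$ have total $e$-value at least $x/14$.

Since $(15/14)^{66}>90$, we have $e(S)\ge e(K)/2$ after $66$ steps. Since $(14/13)^{49}>36$, we have $e(T)\le e(K)/72$ after $49$ more. Now Lemma A.1(d) gives $w^+(v,S)\ge e_v/2\ge3\theta d_v$ for every $v\in K$. The last step therefore adds all of $T$.

(d) For each batch and each $u$, list the samples that returned $u$, in decreasing order of the degree of their source. At step $i$, scan the eligible prefix of the list of each $u\in P_{i-1}$. The expected number of scanned samples is at most $24k\,\mathrm{vol}(P_{i-1})/(\tau d_a)\le k\Lambda s$. With high probability it is at most $2k\Lambda s$. Summing over landmarks proves (d). ∎

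### B.2 Sampling inside Containers

Let $\pi_P(v)=d_v/\mathrm{vol}(P)$ for $v\in P$. Besides the filter queries, the **second round** makes two kinds of pair queries. Both depend only on the pools and on fresh randomness.

**Blocks.** A *block* for a pool $P$ consists of independent draws $z_1,\dots,z_r\sim\pi_P$. We query every pair $vz_j$ with $v\in P$. Each pool receives $\lambda+R\lambda q$ independent blocks. For $J\subseteq[r]$, put
$$a_J(v)=\frac{\mathrm{vol}(P)}r\sum_{j\in J}\frac{A_{vz_j}}{d_{z_j}}.$$
Fix $S\subseteq B$ and $v\in B$, and let $J(S)=\{j:z_j\in S\}$. By Lemma B.1(b), $a_{J(S)}(v)$ averages $r$ independent variables of mean $A(v,S)$ and absolute value at most $\Lambda d_v$. Thus
$$\mathbb E\big(a_{J(S)}(v)-A(v,S)\big)^2\le\Lambda^2d_v^2/r.\tag{5}$$

**Sparse matrices.** Order the vertices by degree, breaking ties by index. For each pool $P$ and each $u\in P$, draw $k$ independent partners $v\sim\pi_P$ and query $uv$. If both vertices lie in the container and $u$ precedes $v$, add
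$$\frac{A_{uv}\,\mathrm{vol}(P)}{k\,d_v\,n_{uv}}$$
to the entries $uv$ and $vu$ of a matrix $\hat A$. Here $n_{uv}$ is the number of containers that contain both vertices. We build three independent copies $\hat A,\hat A',\hat A''$.

By Lemma B.1(a), the second round has $n\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ queries. Each vertex is the earlier endpoint of at most $k\mu$ nonzero pairs in each copy. So the submatrix on any set $S$ can be listed in $\tilde O(k\mu|S|)$ time.

Let $A^\circ$ agree with $A$ on pairs that share a container and be zero elsewhere. Then $\mathbb E\hat A=A^\circ$.

**Lemma B.2 (Sampling error).** Let $E=\hat A-A^\circ$.

(a) With high probability, $|E(T,T)|\le\eta\,\mathrm{vol}(T)$ for all $T\subseteq V$.

(b) For each fixed $v$ and $S$, $|E(v,S)|\le\eta d_v$ except with probability $2e^{-\lambda r/4}$.

*Proof.* By Lemma B.1(b), one contribution to a pair $uv$ has absolute value at most $\Lambda\min\{d_u,d_v\}/k$. By Lemma B.1(a) and (b), the contributions to row $v$ have expected total absolute value $\sum_u|A^\circ_{uv}|\le\mu\Lambda d_v$.

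Let $D=\mathrm{diag}(d_v)$. Each draw contributes a matrix of norm at most $\Lambda/k$ to $D^{-1/2}\hat AD^{-1/2}$. If the draw contributes $c$ to $uv$, the square of this matrix is diagonal. Its entries at $u$ and $v$ both equal $c^2/(d_ud_v)$, which is at most $|c|\Lambda/(k\max\{d_u,d_v\})$. So the sum of the expected squares has norm at most $\mu\Lambda^2/k$.

After centering, Bernstein's inequality gives $\|D^{-1/2}ED^{-1/2}\|\le\eta$, except with probability $2n\exp(-k\eta^2/(4\mu\Lambda^2))$. Testing on $D^{1/2}\mathbf 1_T$ proves (a). The summands of $\hat A(v,S)/d_v$ obey the same size and variance bounds, which proves (b). ∎

### B.3 Atoms

Define
$$\mathrm{err}_v(S)=d_v-A(v,S)=w^+(v,V\setminus S)+w^-(v,S).$$
Call a nonempty set $S$ *solid* if $\mathrm{err}_v(S)\le\beta d_v$ for every $v\in S$.

**Lemma B.3 (Solid sets).** Every solid set $S$ lies inside one cluster $K\in\mathcal C^*$, and $w^+(v,S)\ge\tau d_v/4$ for all $v\in K$. Two solid sets inside the same cluster intersect.

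*Proof.* Put $\nu=\mathrm{vol}(S)$. Solidity gives $w^+(S,V\setminus S)+w^-(S,S)\le\beta\nu$.

Let $Y$ be the positive weight of unordered pairs in $S$ that $\mathcal C^*$ separates. Making $S$ a cluster of its own changes $\Phi$ by at most
$$(1+2\tau)w^+(S,V\setminus S)+\tfrac12w^-(S,S)-Y.$$
Hence $Y\le2\beta\nu$. The separated pairs in $S$, of either sign, therefore weigh at most $3\beta\nu$.

Choose $K\in\mathcal C^*$ so that $I=K\cap S$ has maximum cardinality. By (2), every other piece $I'$ of $S$ satisfies $w(I',I')\le2w(I',I)$. Therefore
$$(1-\beta)\nu\le w(S,S)\le w(I,I)+12\beta\nu.$$
This gives $w(I,I)\ge\nu/2$, and in particular $|K|\ge2$.

By Lemma A.1(a), $w(K\setminus S,I)\le3\beta\nu$. Also $w(S\setminus K,I)\le3\beta\nu$. Now (3) shows that every vertex $v\in V$ satisfies
$$w(v,K\triangle S)\le48\beta\,w(v,I)\le w(v,S)/8.\tag{6}$$

For $v\in S$ we have $w(v,S)\le(1+\beta)d_v$, so (6) gives $A(v,K)\ge0.87d_v$. Suppose such a $v$ lies outside $K$. It has at most $0.13d_v$ positive weight to its own cluster. Moving it to $K$ lowers the cost by at least $0.74d_v$ and raises the penalty in $\Phi$ by at most $2\tau d_v$. This contradicts minimality, so $S\subseteq K$.

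For $v\in K$, (6) and Lemma A.1 give
$$w^+(v,S)\ge e_v-w(v,K)/8\ge e_v/2\ge\tau d_v/4.$$

Finally, suppose $S'\subseteq K$ is solid and disjoint from $S$. Applying (6) to both sets gives $w(v,S)\le w(v,S')/8\le w(v,S)/64$. This is impossible for $v\in S$. ∎

To find solid sets, we run the following procedure for each container $B$, each of its first $\lambda$ blocks, and each $J\subseteq[r]$.

1. Set $S_0=\{v\in B:\ a_J(v)\ge d_v/2\}$.
2. Set $S_1=\{v\in B:\ \hat A'(v,S_0)\ge(1-\beta/4)d_v\}$.
3. Accept $S_1$ if it is nonempty and $\hat A''(v,S_1)\ge(1-3\beta/4)d_v$ for all $v\in S_1$.

Merge accepted sets that intersect. The resulting disjoint sets are the *atoms*. Let $N$ be the set of vertices outside all atoms. The procedure takes $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$ time.

**Lemma B.4 (Atoms).** With high probability, all accepted sets are solid, $\mathcal C^*$ is admissible, and $\mathrm{vol}(N)\le3\,\mathrm{OPT}/\gamma$.

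*Proof.* The sets $S_0$ are independent of $\hat A'$, and the sets $S_1$ are independent of $\hat A''$. The bound in Lemma B.2(b) absorbs the $2^r$ choices of $J$. So all estimates in steps 2 and 3 have error at most $\eta d_v\le\beta d_v/16$. Accepted sets are therefore solid, and Lemmas B.1(c) and B.3 show that $\mathcal C^*$ is admissible.

Write $\mathrm{err}(K)=\sum_{v\in K}\mathrm{err}_v(K)$. Call $K\in\mathcal C^*$ *tight* if $\mathrm{err}(K)\le\gamma\,\mathrm{vol}(K)$. Fix a tight $K$. It is not a singleton, so it has a container $B=B_K$ with pool $P$. Define
$$Z=\{v\in K:\mathrm{err}_v(K)>\beta d_v/8\}\ \cup\ \{v\in B\setminus K:w^+(v,K)>d_v/4\}.$$
Then
$$\mathrm{vol}(Z)\le(8/\beta+4)\,\mathrm{err}(K)\le0.03\,\beta\,\mathrm{vol}(K)/\Lambda.$$
In particular $K\setminus Z$ is nonempty. We show that an accepted set contains it.

Take $J=J(K)$. A vertex $v\in B\setminus Z$ lies in $S_0\triangle K$ only if $|a_J(v)-A(v,K)|\ge d_v/4$. By (5), this has probability at most $16\Lambda^2/r$. By Markov's inequality, each block has probability at least $1/2$ of giving
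$$\mathrm{vol}(S_0\triangle K)\le\mathrm{vol}(Z)+\frac{32\Lambda^2}r\mathrm{vol}(P)\le\frac\beta{16\Lambda}\mathrm{vol}(P).$$
With high probability one of the $\lambda$ blocks does so. For that block, Lemma B.1(b) gives $|A(v,S_0)-A(v,K)|\le\beta d_v/16$ for all $v\in B$.

It follows that $K\setminus Z\subseteq S_1$, and that every $v\in S_1$ has $A(v,K)\ge(1-3\beta/8)d_v$. Thus $S_1\triangle K\subseteq Z$. Another use of Lemma B.1(b) gives $A(v,S_1)\ge(1-\beta/2)d_v$ for all $v\in S_1$. So $S_1$ is accepted.

For tight $K$ we conclude that $\mathrm{vol}(K\cap N)\le(8/\beta)\mathrm{err}(K)\le\mathrm{err}(K)/\gamma$. For other $K$, the bound $\mathrm{vol}(K)\le\mathrm{err}(K)/\gamma$ holds by definition. Finally, $\sum_K\mathrm{err}(K)=2\,\mathrm{obj}(\mathcal C^*)\le3\,\mathrm{OPT}$. ∎

### B.4 Proof of Theorem 3.2

Let $H$ have signed weight matrix $\hat A$. Its signs agree with those of $G$. The size, query and time bounds were established above. Lemma B.4 gives the first requirement of Definition 3.1.

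The atoms are independent of $\hat A$. By Lemma B.2(b), with high probability
$$|E(v,X)|\le\eta d_v\quad\text{for every vertex }v\text{ and atom }X.\tag{7}$$
Each cluster of an admissible clustering $\mathcal C$ has the form $K=X\cup T$, where $X$ is an atom or empty and $T\subseteq N$. We have $A=A^\circ$ on $K\times K$. By (7) and Lemma B.2(a),
$$\big|\tfrac12E(K,K)-\tfrac12E(X,X)\big|\le\tfrac32\eta\,\mathrm{vol}(T).$$
Up to a constant independent of $\mathcal C$, the difference $\mathrm{obj}_G(\mathcal C)-\mathrm{obj}_H(\mathcal C)$ equals $\frac12\sum_KE(K,K)$. Each atom occurs in exactly one cluster. So this difference is constant up to an error of
$$\tfrac32\eta\,\mathrm{vol}(N)\le\frac{9\eta}{2\gamma}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.\qquad∎$$

## Appendix C: Full Proofs for the Cluster LP

### C.1 Best Responses

The next lemma is a weighted form of the greedy sampling argument of [GGR98].

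**Lemma C.1.** Let $U$ be a subset of a container, and let $F(T)=\sum_{v\in T}\ell_v+g(T)$ for given real numbers $\ell_v$. From $\lambda q$ fresh blocks one can list $\lambda2^{qr}$ subsets of $U$ with the following property. For each fixed $T^*\subseteq U$, except with probability $2^{-\lambda}$, some listed $T$ has $F(T)\ge F(T^*)-\delta\,\mathrm{vol}(U)$.

*Proof.* Assign the vertices of $U$ independently and uniformly to groups $U_1,\dots,U_q$, and give each group its own block. For every choice of $J_1,\dots,J_q\subseteq[r]$, list the set
$$\bigcup_i\{v\in U_i:\ \ell_v+a_{J_i}(v)>0\}.$$

For the analysis, start with $T_0=T^*$. Obtain $T_i$ from $T_{i-1}$ by redeciding the vertices of $U_i$ by this rule, with $J_i=J(T_{i-1})$. The set $T_q$ is on the list.

Let $x=\mathbf 1_{T_i}-\mathbf 1_{T_{i-1}}$. The rule ensures $x_v(\ell_v+a_{J_i}(v))\ge0$ for $v\in U_i$. Hence
$$\begin{aligned}F(T_i)-F(T_{i-1})&=\sum_{v\in U_i}x_v\big(\ell_v+A(v,T_{i-1})\big)+\tfrac12x^{\mathsf T}Ax\\&\ge-\sum_{v\in U_i}|a_{J_i}(v)-A(v,T_{i-1})|-\tfrac12w(U_i,U_i).\end{aligned}$$
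The set $T_{i-1}$ is independent of block $i$. By (5) and Lemma B.1(b), the nonnegative loss terms have expected total at most
$$\Lambda\,\mathrm{vol}(U)\Big(\frac1{\sqrt r}+\frac1{2q}\Big)\le\frac\delta2\mathrm{vol}(U).$$
Apply Markov's inequality and repeat the construction $\lambda$ times independently. ∎

### C.2 Proof of Theorem 4.1

**Step 1: Bidders.** Each *bidder* $i$ has a ground set $W_i\subseteq N$ and a fixed part $X_i$.

- Each container $B$ is a bidder with $W_i=B\cap N$ and $X_i=\emptyset$. It may choose any subset of $W_i$.
- Each atom $X$ is a bidder with $X_i=X$. Its ground set consists of the $v\in N$ for which at least a $\tau/6$ fraction of batch $117$ lies in $X$. It may choose any subset of $W_i\cap B$, for any container $B\supseteq X$.

A vertex lies in at most $6/\tau$ ground sets of the second kind, and so in at most $2\mu$ ground sets in total. The value of a choice $T$ is
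$$f_i(T)=A(T,X_i)+g(T)=g(X_i\cup T)-g(X_i).$$

Assign each nonsingleton $K\in\mathcal C^*$ to the bidder of its atom, or to $B_K$ if it contains no atom. Distinct clusters receive distinct bidders. The *target* of that bidder is $T_i^*=K\cap N$, and all other bidders have empty targets.

With high probability every target is an allowed choice. For atom bidders this follows from Lemma B.3 and Hoeffding's inequality, since batch $117$ is independent of the atoms. By Lemma B.1(c), the ground sets of the assigned bidders have total volume at most
$$(\Lambda+6/\tau)\,\mathrm{vol}(N)\le2\Lambda\,\mathrm{vol}(N).\tag{8}$$
Put $f^*=\sum_if_i(T_i^*)$.

**Step 2: Responses to prices.** Run $R$ iterations with prices $p_v^t\in[0,d_v]$ for $v\in N$, starting at zero.

In iteration $t$, bidder $i$ applies Lemma C.1 with fresh blocks and $\ell_v=\hat A(v,X_i)-p_v^t$. A container bidder uses $U=W_i$. An atom bidder uses $U=W_i\cap B$ for each of its at most $\mu$ containers. Among the listed sets and $\emptyset$, the bidder chooses a set $T_i^t$ that maximizes $\sum_{v\in T}\ell_v+\frac12\hat A(T,T)$.

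On allowed choices, this score is within $\frac12\eta\,\mathrm{vol}(W_i)$ of $F$, by Lemma B.2(a). Also $F$ is within $\eta\,\mathrm{vol}(W_i)$ of $f_i-p^t$, by (7). So with high probability, for all $i$ and $t$,
$$f_i(T_i^t)-p^t(T_i^t)\ge f_i(T_i^*)-p^t(T_i^*)-\big(3\eta+\delta\,\mathbf 1[T_i^*\ne\emptyset]\big)\mathrm{vol}(W_i).$$
Let $b_v^t=|\{i:v\in T_i^t\}|-1$. Sum over the bidders, using (8) and the disjointness of the targets:
$$\sum_if_i(T_i^t)\ge f^*+\sum_{v\in N}p_v^tb_v^t-8\tau\gamma\,\mathrm{vol}(N).\tag{9}$$

**Step 3: Price updates.** Let $\kappa=1/(2\mu\sqrt R)$. Set $p_v^{t+1}$ to the point of $[0,d_v]$ nearest to $p_v^t+\kappa d_vb_v^t$. As in [Zin03], every $p\in[0,d_v]$ satisfies
$$(p_v^{t+1}-p)^2\le(p_v^t-p)^2+2\kappa d_vb_v^t(p_v^t-p)+(2\mu\kappa d_v)^2.$$
Sum over $t$ and take the better of $p=0$ and $p=d_v$. This gives
$$\sum_tp_v^tb_v^t\ge d_v\Big(\sum_tb_v^t\Big)_+-2\mu\sqrt R\,d_v.$$
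Since $\mu/\sqrt R\le\tau\gamma$, summing (9) over $t$ yields
$$\sum_{t,i}f_i(T_i^t)-\sum_{v\in N}d_v\Big(\sum_tb_v^t\Big)_+\ge R\big(f^*-10\tau\gamma\,\mathrm{vol}(N)\big).\tag{10}$$

**Step 4: Exact feasibility.** Form the multiset of all sets $X_i\cup T_i^t$. It covers each atom vertex exactly $R$ times, and each $v\in N$ exactly $R+\sum_tb_v^t$ times.

Delete excess occurrences of vertices one at a time. Deleting $v$ from a set $S$ lowers $g(S)$ by $A(v,S)\le d_v$. Then discard empty sets and add singletons until every vertex is covered exactly $R$ times. Give each member of the multiset weight $1/R$.

The resulting $z$ is feasible. By (10) and Lemma B.4,
$$\mathrm{obj}(z)\le\mathrm{obj}(\mathcal C^*)+10\tau\gamma\,\mathrm{vol}(N)\le(1+32\tau)\mathrm{OPT}=(1+\varepsilon)\mathrm{OPT}.$$
In each iteration, the sets $U$ have total size $O(\mu n/\tau)$. Each listed subset is built and scored in $\tilde O((r+k\mu)|U|)$ time. The total time is therefore $\tilde O(2^{\mathrm{poly}(1/\varepsilon)}n)$.

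**Step 5: Rounding.** We use the cluster-based rounding of [CCL+24]. Order the multiset uniformly at random, and assign each vertex to the first set that contains it.

For a pair $uv$, let $y=\sum_{S\ni u,v}z_S$. The pair is joined with probability $y/(2-y)\le y$ and separated with probability $2(1-y)/(2-y)\le2(1-y)$. The expected cost is thus at most $2\,\mathrm{obj}(z)$. The time is linear in the total size of the multiset. ∎

## Appendix D: Full Proof of the One-Pass Trade-off

### D.1 Upper Bound

Put $L=4h$ and $\rho=\sqrt L\ge2$.

**Step 1: Estimating the metric.** Group the edges into weight classes $\{0\}$ and $[2^j,2^{j+1})$, ignoring signs. Keep an arriving edge unless the kept edges of its class already join its endpoints in at most $2h-1$ hops. The kept edges of each class have girth greater than $2h$, so there are $O(n^{1+1/h})$ of them.

Let $\tilde w$ be the shortest-path pseudometric of all kept edges. Then $w\le\tilde w\le Lw$. Note that $\tilde w$ is a deterministic function of the stream.

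**Step 2: A surrogate objective.** Let $\mathrm{pos}(\mathcal C)$ be the $w$-weight of the separated positive pairs. Let $\widetilde{\mathrm{neg}}(\mathcal C)$ be the $\tilde w$-weight of the joined negative pairs. Define
$$\Psi(\mathcal C)=\mathrm{pos}(\mathcal C)+\widetilde{\mathrm{neg}}(\mathcal C)/\rho.$$
Give each positive edge $e$ the weight $u_e=w_e+\tilde w_e/\rho$, which lies in $[w_e,(1+\rho)w_e]$. Let $\mathrm{cut}_u(\mathcal C)$ be the $u$-weight of the separated positive pairs. Then
$$\Psi(\mathcal C)=\mathrm{cut}_u(\mathcal C)+\frac1{2\rho}\sum_{K\in\mathcal C}\tilde w(K,K)-\frac1\rho\sum_{e\text{ positive}}\tilde w_e.$$
The second term is known exactly after the pass, and the third does not depend on $\mathcal C$.

**Step 3: Sparsifying before $u$ is known.** We use the following form of sampling by effective resistances [SS11, Tro12]. Suppose each edge of a weighted graph is kept independently with probability $p_e\ge\min\{1,C\xi^{-2}\ell_e\log n\}$, where $\ell_e$ is its weight times its effective resistance, and is then reweighted by $1/p_e$. Then all cuts are preserved within a factor $1\pm\xi$, except with probability $n^{-\Omega(C)}$. Also $\sum_e\ell_e\le n$.

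Apply merge-and-reduce to the positive edges of nonzero weight. That is, read them in buffers of size $\tilde O(n)$, combine the buffers along a binary tree of depth $O(\log n)$, and sparsify after each merge. Compute sampling probabilities from the current rescaled $w$-weights, and oversample by a factor $1+\rho$. Store the original weight of each surviving edge.

Multiplying edge weights by numbers in $[1,1+\rho]$ increases each $\ell_e$ by at most a factor $1+\rho$, because effective resistances do not increase. The multipliers $u_e/w_e$ are independent of the random choices. So with high probability every sampling step is also valid for the $u$-weights.

Run each step with accuracy $\xi=1/(C\rho^3\log n)$, and apply the multipliers after the pass. This uses $\tilde O(n)$ bits. The cut weight of a partition is half the sum of the cuts of its parts. So, for every $\mathcal C$, we estimate $\mathrm{cut}_u(\mathcal C)$ within $\mathrm{pos}(\mathcal C)/\rho^2$.

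Output a clustering $\hat{\mathcal C}$ that minimizes the resulting estimate of $\Psi$. For every clustering $\mathcal C$,
$$\Psi(\hat{\mathcal C})\le\Psi(\mathcal C)+\rho^{-2}\big(\mathrm{pos}(\hat{\mathcal C})+\mathrm{pos}(\mathcal C)\big).\tag{11}$$

**Step 4: Two comparisons.** Let $\mathcal O$ be an optimal clustering. Since $\tilde w\le\rho^2w$, inequality (11) with $\mathcal C=\mathcal O$ gives $(1-\rho^{-2})\,\mathrm{pos}(\hat{\mathcal C})\le\rho\,\mathrm{OPT}$. Hence $\mathrm{pos}(\hat{\mathcal C})\le2\rho\,\mathrm{OPT}$.

Let $M$ be the $\tilde w$-weight of the negative pairs that $\hat{\mathcal C}$ joins and $\mathcal O$ separates. Pass from $\hat{\mathcal C}$ to its common refinement with $\mathcal O$. This lowers $\widetilde{\mathrm{neg}}$ by $M$ and raises $\mathrm{pos}$ by at most $\mathrm{OPT}$. Applying (11) to the refinement gives
$$M/\rho\le\mathrm{OPT}+\rho^{-2}(4\rho+1)\mathrm{OPT},$$
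so $M\le(\rho+5)\mathrm{OPT}$.

Every other negative pair joined by $\hat{\mathcal C}$ is also joined by $\mathcal O$. Since $w\le\tilde w$,
$$\mathrm{obj}(\hat{\mathcal C})\le\mathrm{pos}(\hat{\mathcal C})+M+\mathrm{OPT}\le(3\rho+6)\mathrm{OPT}\le12\sqrt h\,\mathrm{OPT}.\qquad∎$$

### D.2 Lower Bound

**Construction.** Put $j=\lfloor4\alpha\rfloor+1\le5\alpha$, $L=j^2$ and $m=\lfloor(n-1)/j\rfloor$. Then $m\ge n/(10\alpha)\ge2$.

There is a graph $\Gamma$ on $m$ vertices with girth greater than $L$ and at least $m^{1+1/L}/12$ edges. To see this, include each edge independently with probability $m^{1/L-1}/2$. The expected number of edges is at least $m^{1+1/L}/8$. The expected number of cycles of length at most $L$ is at most $\sum_{i\ge3}m2^{-i}/(2i)\le m/24$. Delete one edge from each such cycle.

We reduce from Index. Alice holds a subgraph $\Gamma'\subseteq\Gamma$. Bob holds an edge $xy$ of $\Gamma$ and must decide whether it belongs to $\Gamma'$. Any one-way protocol with success probability $2/3$ uses $\Omega(|E(\Gamma)|)$ bits [KNR99].

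Alice replaces each vertex of $\Gamma$ by $j$ copies. The weight between copies of $a$ and $b$ is $\min\{L,\mathrm{dist}_{\Gamma'}(a,b)\}$. She pads to $n-1$ vertices with points at distance $L$ from all others. She streams all these pairs as negative and sends the memory state to Bob.

Bob adds a vertex $c$ at distance $L$ from all others. Its pairs with the $2j$ copies of $x$ and $y$ are positive, and its other pairs are negative. The weights form a pseudometric.

**Decoding.** Bob answers "present" exactly when the output cluster of $c$ contains more than $j/2$ copies of each of $x$ and $y$.

If $xy\in\Gamma'$, joining $c$ with all $2j$ copies and isolating all other vertices costs $j^2$. An output that leads to the wrong answer cuts positive weight at least $Lj/2>\alpha j^2$.

If $xy\notin\Gamma'$, the girth bound puts copies of $x$ at distance $L$ from copies of $y$. Joining $c$ with only the copies of $x$ costs $jL$. An output that leads to the wrong answer joins negative weight greater than $j^2L/4>\alpha jL$.

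Thus Bob is correct whenever the output is an $\alpha$-approximation. The algorithm needs $\Omega(m^{1+1/L})$ bits, and $L\le25\alpha^2$ gives the stated bound. ∎
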